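\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}

\title{Stopping Without the Modulus: Illumination and the\\ Oracle Complexity of Certifying Stochastic Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
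\noindent
Given noisy evaluations of a contraction whose modulus $1-\delta$ is unknown, we ask for an algorithm that stops and guarantees, with confidence $1-\alpha$, that its output lies within $\eps$ of the fixed point. We show that this is possible exactly when the space is finite-dimensional. The cost is governed by a constant $\Lambda(X)$ of the norm, a quantitative fractional version of the illumination number. With noise variance $\sigma^2$, every such algorithm needs $\Omega(\Lambda(X)\,\sigma^2\delta^{-2}\eps^{-2}\ln(1/\alpha))$ evaluations. For small $\eps$ and $\alpha$, one modulus-free algorithm matches this bound in every norm, up to a factor $O(\ln^3(e\Lambda))$. In dimension $d$ we always have $\Lambda\ge d^2/8$; moreover $\Lambda\asymp d^2$ in $\ell_p^d$ for each finite $p$, and $\Lambda\asymp2^d$ in $\ell_\infty^d$. In the maximum norm, certifying is therefore exponentially harder than solving, although the exponential factor disappears for order-preserving maps such as Bellman operators. In Hilbert and $2$-uniformly smooth spaces we find the minimax cost up to constants for small $\eps$ and every $\alpha\le1/4$: it is $\Theta(d^2\sigma^2\delta^{-2}\eps^{-2}\ln(1/\alpha))$.
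\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a real normed space and let $T\colon X\to X$ be a contraction with modulus $\gamma=1-\delta$ and fixed point $x^*$. We observe $T$ through unbiased evaluations of variance at most $\sigma^2$. When $\delta$ is known, the number of evaluations needed for $\norm{\hat x-x^*}\le\eps$ can be computed in advance. When $\delta$ is unknown, the algorithm must decide from its data when to stop. A small residual does not settle the matter, since the bound $\norm{x-x^*}\le\norm{x-Tx}/\delta$ contains $\delta$.

Shehu \cite[Section~5.6]{Shehu} proved that no algorithm can certify a positive lower bound on $\delta$: a steep piece of $T$ can be hidden where no query lands. That paper concludes that distance cannot be certified in any dimension unless a ceiling on the modulus is supplied. The theorem about $\delta$ does not imply this conclusion. A hidden steep piece changes the Lipschitz constant but need not move the fixed point. We show that a change which does move the fixed point can be detected in finite dimension, and we determine the cost of detecting it.

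\subsection{Three questions and their answers}

Call an algorithm \emph{sound} if, whatever the modulus, it stops with an error above $\eps$ with probability at most $\alpha$ (Definition~\ref{def:cert}). Put
\[
V=\frac{\sigma^2}{\delta^2\eps^2},\qquad L=\ln\frac1\alpha .
\]
In Hilbert space with known modulus, the statistical cost is of order $VL$ in every dimension; this follows from \cite[Section~5.3]{Shehu} and the median device.

\paragraph{Q1. When can distance be certified without the modulus?}
Exactly when $\dim X<\infty$. In every finite-dimensional norm, one sound algorithm stops in finite expected time on all the contractions under consideration (Theorem~\ref{thm:general}). In infinite dimension, every sound algorithm runs forever on $T=\gamma\,\mathrm{id}$ with probability at least $1-2\alpha$ (Corollary~\ref{cor:infinite}).

\paragraph{Q2. Which property of the norm determines the cost?}
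It is the difficulty of covering the unit sphere by balls of radius less than one. For a unit vector $u$ and a point $a$, let $\phi(u,a)=(1-\norm{u-a})_+$ be the depth of $u$ in the unit ball centered at $a$. Define
\begin{equation}\label{eq:Lambda}
\frac1{\Lambda(X)}=\max_{\nu}\ \min_{\norm u=1}\ \E_{a\sim\nu}\,\phi(u,a)^2 ,
\end{equation}
where $\nu$ ranges over probability measures on $X$.
\begin{itemize}[leftmargin=1.5em]
\item Every sound algorithm needs $\Lambda VL/8$ evaluations (Theorem~\ref{thm:lower}).
\item For small $\eps$ and $\alpha$, $O(\Lambda\ln^3(e\Lambda)\,VL)$ evaluations suffice. At every confidence level, the cost is at most $\tilde O(\Lambda)$ times the usual mini-batch bound for solving with a known modulus (Theorem~\ref{thm:general}).
\item In dimension $d$ we have $d^2/8\le\Lambda\le2^{d-1}(d+1)(d+2)$. The spaces $\ell_p^d$ with $p<\infty$ are at the lower end, while $\Lambda(\ell_\infty^d)\asymp2^d$ (Proposition~\ref{prop:geometry}).
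\item In $\ell_\infty^d$ the cost is $\Theta(2^dVL)$ for small $\eps$ and $\alpha$. If the map is known to preserve order, it falls to $O(VL)$ (Corollary~\ref{cor:cube}).
\end{itemize}

\paragraph{Q3. What is a known modulus worth in Hilbert space?}
A factor $d^2$. For small $\eps$ and every $\alpha\le1/4$, the minimax cost is $\Theta(d^2VL)$. The same holds in every $2$-uniformly smooth space, with constants depending on the smoothness (Theorem~\ref{thm:smooth}).

\subsection{Techniques}

The upper bounds use one observation. Suppose that $c$ is a candidate and that $T$ has a fixed point $z$ far from $c$. Restart the iteration at a point that is closer to $z$ than $c$ is. The orbit never moves away from $z$, so it cannot return to $c$. Seeing the orbits return from enough restart points therefore rules out every distant $z$, and no modulus enters the argument.

The depth $\phi$ is the amount of noise that such a restart tolerates. The lower bound adds the same function $\phi$ to the map $\gamma\,\mathrm{id}$ in order to move its fixed point. In smooth norms we also magnify the displacement between restarts, which removes the logarithms from the statistical term.

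\subsection{Related work}

\textbf{Fixed-point iteration.} Stochastic rates for contractions appear in \cite{BC,Diak,Shehu}, and deterministic methods that converge linearly without knowing the modulus in \cite{TAT}. Such rates do not tell the user when a prescribed distance has been reached unless the modulus is known. Confidence regions for stochastic approximation, such as those of \cite{CLTZ}, are asymptotic at a fixed regular instance. Our guarantee holds in finite samples over all nonexpansive maps.

\textbf{Illumination.} The closest earlier work is by Lemmens, Lins and Nussbaum \cite{LLN}. They characterize the nonexpansive maps of a finite-dimensional space whose fixed-point set is nonempty and bounded: finitely many displacements $Tx-x$ illuminate the unit ball. The link between fixed points and illumination is theirs. Their criterion uses exact evaluations and concerns boundedness, whereas we treat prescribed accuracy, noise, and lower bounds for all algorithms. Fractional illumination was studied in \cite{Nasz,AS}, and coverings weighted by depth in \cite{Swan}. The constant \eqref{eq:Lambda} combines these two features.

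\textbf{Borrowed methods.} The max--min form of the cost follows Chernoff's theory of sequential experiments \cite{Chernoff}; see also \cite{KCG}. Hiding a signal in a rare oracle response is a device used in \cite{ACD}. The robust means come from \cite{NY,LM}. The magnified restarts are a nonlinear relative of the power method with a random start \cite{KW,HP}. Checking a guessed bound through monotonicity is the idea of optimistic value iteration \cite{HK}.

\paragraph{Notation.} We write $d=\dim X$, $\Lambda=\Lambda(X)$ and $\ell=\ln(e\Lambda)$; note that $\Lambda\ge1$. The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides powers of $\ell$, $\ln(e/\delta)$ and $\ln(D/\eps)$, where $D$ bounds the initial distance.

\paragraph{Outline.} Section~\ref{sec:setting} sets up the model. Section~\ref{sec:lower} proves the lower bound and evaluates $\Lambda$. Section~\ref{sec:general} treats arbitrary norms, Section~\ref{sec:smooth} smooth norms, and Section~\ref{sec:open} the remaining gaps.

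\section{Setting, conventions, and three tools}\label{sec:setting}

\subsection{Oracles and certifiers}

Throughout, $0<\alpha\le1/4$, $0<\delta<1$ and $D\ge3\eps>0$. The dimension is finite unless stated otherwise. Let $\cC_\delta$ be the class of $(1-\delta)$-contractions of $X$ with $\norm{x^*}\le D$.

\begin{definition}[Oracle]\label{def:oracle}
A query at $x$ returns $Tx+\xi$. Given the past, the law of $\xi$ depends only on $x$, has mean zero, and satisfies $\E\norm\xi^2\le\sigma^2$.
\end{definition}

\begin{definition}[Certifier]\label{def:cert}
A certifier is an adaptive, possibly randomized algorithm that knows the norm and $\sigma,D,\eps,\alpha$. It makes $N\le\infty$ queries and outputs $\hat x$ if it stops. It is \emph{sound} if
\[
\Prob\bigl(N<\infty,\ \norm{\hat x-z}>\eps\bigr)\le\alpha
\]
for every nonexpansive $T$, every oracle for $T$, and every $z\in\Fix(T)$. The minimax cost $N^*(\delta)$ is the infimum, over sound certifiers, of the supremum of $\E N$ over $T\in\cC_\delta$ and its oracles.
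\end{definition}

The bound $D$ plays no role in soundness. Our upper bounds need only the directional condition
\begin{equation}\label{eq:weak}
\E\inner{f,\xi}^2\le\sigma^2\norm f_*^2\qquad(f\in X^*),
\end{equation}
together with a constant $\tau$ such that the mean $\bar\xi$ of $m$ noises at one point satisfies $\E\norm{\bar\xi}^2\le\tau^2\sigma^2/m$.

John's theorem \cite{Ball} provides unit functionals $f_i$ and weights $c_i>0$ with $\sum c_i=d$ and $\norm x^2\le\sum c_i\inner{f_i,x}^2$. Hence \eqref{eq:weak} alone allows $\tau^2=d$, and we always take $\tau^2\le d$. Under Definition~\ref{def:oracle}, symmetrization also allows $\tau$ to be twice the Rademacher type-$2$ constant of $X$.

We call $X$ \emph{$K$-smooth}, with $K\ge1$, if
\begin{equation}\label{eq:smooth}
\norm{x+y}^2\le\norm x^2+2\inner{Jx,y}+K\norm y^2\qquad(x,y\in X).
\end{equation}
Here $J$ is the duality map, so $\norm{Jx}_*=\norm x$ and $\inner{Jx,x}=\norm x^2$. Hilbert spaces have $K=1$, and $\ell_p$ with $2\le p<\infty$ has $K=p-1$.

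\subsection{Locating a candidate, robust means, and guessing the gap}

An \emph{$(n,m)$-run from $a$} starts at $x_0=a$, takes $x_{t+1}$ to be the mean of $m$ answers at $x_t$, and returns $x_n$. The first lemma is the standard analysis of growing batches; compare \cite[Lemma~4.1 and Section~5.3]{Shehu}.

\begin{lemma}[Locating]\label{lem:locate}
For nonexpansive $T$, the output $y$ of an $(n,m)$-run from $a$ satisfies $\E\norm{y-T^na}\le n\tau\sigma/\sqrt m$. If $X$ is $K$-smooth, then also
\begin{equation}\label{eq:dev}
\E\norm{y-T^na}^2\le Kd\,n\sigma^2/m .
\end{equation}
Given $\delta$ and $r\le D$, one can compute a point $c$ such that $\Prob(\norm{c-x^*}>r)\le1/100$ for all $T\in\cC_\delta$, using
\[
C\Bigl(\frac{\ln(2D/r)}\delta+\frac{\tau^2\sigma^2}{\delta^3r^2}\Bigr)
\]
queries. If $X$ is $K$-smooth, the last term can be replaced by $Kd\sigma^2/(\delta r)^2$.
\end{lemma}

\begin{proof}
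We have $x_{t+1}-T^{t+1}a=(Tx_t-T^{t+1}a)+\bar\xi_t$. The triangle inequality gives the first bound. For the second, apply \eqref{eq:smooth}; the linear term has conditional mean zero.

Now chain runs of length $n=\lceil3/\delta\rceil$, starting from $0$, so that $(1-\delta)^n\le1/20$. In run $k$, use the smallest batch for which the bounds above give expected deviation at most $2^{-k-1}D$. By induction, the expected distance to $x^*$ after run $k$ is at most $2^{-k}D$. Stop once this is at most $r/100$ and apply Markov's inequality. The batch sizes, before rounding, form a geometric series, which gives the stated costs.
\end{proof}

\begin{lemma}[Robust means \cite{NY,LM}]\label{lem:mean}
Suppose that we observe $k$ independent copies of a random vector $\zeta$, with mean $\mu$, in a finite-dimensional normed space $Y$.
\begin{enumerate}
\item If $\E\norm{\zeta-\mu}^2\le s^2$, some estimator is within $6s$ of $\mu$ except with probability $e^{-k/8}$.
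\item If $\E\inner{f,\zeta-\mu}^2\le s^2$ for all unit $f\in Y^*$, some estimator is within $8s$ of $\mu$ except with probability $5^{\dim Y}e^{-k/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the inequalities of Chebyshev and Hoeffding, more than half of the observations lie within $2s$ of $\mu$, except with probability $e^{-k/8}$. Return an observation that is within $4s$ of more than half of the observations.

(ii) Take a $\frac12$-net of the dual sphere with at most $5^{\dim Y}$ elements. For $f$ in the net, the median $m_f$ of the observed values $\inner{f,\zeta}$ is within $2s$ of $\inner{f,\mu}$, except with probability $e^{-k/8}$. Let $\hat\mu$ minimize $\max_f|\inner{f,\hat\mu}-m_f|$. If no median fails, then $|\inner{f,\hat\mu-\mu}|\le4s$ on the net, so $\norm{\hat\mu-\mu}\le8s$.
\end{proof}

A \emph{$(\delta',\alpha')$-stage} is a procedure that produces a point $c$ and then accepts or rejects it, with two properties:
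\begin{itemize}[leftmargin=1.5em]
\item for every nonexpansive $T$ and $z\in\Fix(T)$, $\Prob(\text{accept},\ \norm{c-z}>\eps)\le\alpha'$;
\item for every $T\in\cC_{\delta'}$, it accepts with probability at least $31/32$.
\end{itemize}
Put $\delta_j=2^{-j}$ and $\alpha_j=\alpha/(2j^2)$ for $j\ge1$.

\begin{lemma}[Guessing the gap]\label{lem:stage}
\leavevmode
\begin{enumerate}
\item Suppose that $(\delta_j,\alpha_j)$-stages have expected cost at most $Q_j$ on every instance, where $2\le Q_{j+1}/Q_j\le20$. Running them until one accepts is sound. On $\cC_\delta$ the expected cost is at most $4Q_{j^*}$, where $j^*$ is the first index with $\delta_{j^*}\le\delta$.
\item Suppose that a test at a point $c$ passes with probability at most $1/4$ whenever a nonexpansive $T$ has a fixed point farther than $\eps$ from $c$. Suppose also that it passes with probability at least $3/4$ whenever $T\in\cC_{\delta'}$ and $\norm{c-x^*}\le r$. Locate $c$ to radius $r$ by Lemma~\ref{lem:locate}, and take the majority of $\lceil8\ln(100/\alpha')\rceil$ independent tests. This is a $(\delta',\alpha')$-stage.
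\end{enumerate}
\end{lemma}

\begin{proof}
Soundness in (i) follows from $\sum\alpha_j<\alpha$. The stages up to $j^*$ cost at most $2Q_{j^*}$. The later ones cost at most $\sum_{i\ge1}(20/32)^iQ_{j^*}$ in expectation. Part (ii) is Hoeffding's inequality, applied conditionally on $c$.
\end{proof}

\section{The lower bound and the covering constant}\label{sec:lower}

The function $\phi$ is continuous and vanishes for $\norm a\ge2$. By the minimax theorem, \eqref{eq:Lambda} is therefore equivalent to
\begin{equation}\label{eq:dual}
\frac1\Lambda=\min_\pi\ \max_{a\in X}\ \E_{u\sim\pi}\,\phi(u,a)^2 ,
\end{equation}
where $\pi$ ranges over probability measures on the unit sphere.

\subsection{Moving the fixed point}

\begin{theorem}[Lower bound in every norm]\label{thm:lower}
Let $\sigma>0$. On the map $T_0=(1-\delta)\,\mathrm{id}$, with an oracle that happens to be exact, every sound certifier satisfies
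\[
\E N\ge\tfrac18\,\Lambda VL .
\]
This holds even if soundness is required only for strict contractions with $\norm{x^*}\le D$. If $X$ is Euclidean, the same bound holds in the model where every oracle has additive noise $\mathcal N(0,\sigma^2I)$.
\end{theorem}

\begin{proof}
\emph{The alternatives.} Fix $\rho\in(2\eps,D]$ and $\eta\in(0,1)$. For a unit vector $u$ put
\begin{equation}\label{eq:alt}
T_ux=(1-\delta)x+\Delta_u(x),\qquad
\Delta_u(x)=\delta\rho\,\bigl[\eta+(1-\eta)\,\phi(u,x/\rho)\bigr]\,u .
\end{equation}
Since $\phi(u,\cdot)$ is $1$-Lipschitz, $T_u$ has Lipschitz constant at most $1-\delta\eta<1$. Since $\phi(u,u)=1$, its fixed point is $\rho u$. Let $\pi$ attain the minimum in \eqref{eq:dual}. Minkowski's inequality gives, for every $x$,
\begin{equation}\label{eq:b}
\E_{u\sim\pi}\frac{\norm{\Delta_u(x)}^2}{\sigma^2}\le b:=\frac{\delta^2\rho^2}{\sigma^2}\bigl(\eta+\Lambda^{-1/2}\bigr)^2 .
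\end{equation}

\emph{Their oracles.} Let $p_u(x)=\norm{\Delta_u(x)}^2/(\sigma^2+\norm{\Delta_u(x)}^2)$. The oracle for $T_u$ returns $T_0x+\Delta_u(x)/p_u(x)$ with probability $p_u(x)$, and $T_0x$ otherwise. It is unbiased, and its variance is $\norm{\Delta_u}^2(1-p_u)/p_u=\sigma^2$. Moreover $1-p_u(x)\ge\exp(-\norm{\Delta_u(x)}^2/\sigma^2)$.

\emph{Comparison.} Let $A=\{N<\infty,\ \norm{\hat x}\le\eps\}$. We may assume $\E_0N<\infty$. Soundness then gives $P:=\Prob_0(A)\ge1-\alpha$, and $\Prob_u(A)\le\alpha$ for all $u$.

Fix the internal randomness, and let $x_1,\dots,x_N$ be the queries made under $T_0$. Under $T_u$, the same transcript occurs with probability $\prod_t(1-p_u(x_t))$. Averaging over $u$ and applying Jensen's inequality twice, we obtain
\begin{equation}\label{eq:jensen}
\alpha\ge\E_0\bigl[\mathbf 1_A\,e^{-bN}\bigr]\ge P\exp(-b\,\E_0N/P).
\end{equation}
Hence $b\,\E_0N\ge(1-\alpha)\ln\frac{1-\alpha}\alpha\ge L/2$, because $\alpha\le1/4$. Let $\eta\downarrow0$ and $\rho\downarrow2\eps$.

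\emph{Gaussian noise.} By the chain rule, the relative entropy of the stopped transcript under $T_0$ with respect to that under $T_u$ is $\E_0\sum_{t\le N}\norm{\Delta_u(x_t)}^2/(2\sigma^2)$. By data processing on the event $A$, as in \cite[Lemma~1]{KCG}, it is at least $(1-2\alpha)\ln\frac{1-\alpha}{\alpha}\ge L/4$. Averaging over $u$ gives $b\,\E_0N\ge L/2$ again.
\end{proof}

\subsection{Evaluating the constant}

\begin{lemma}[Deep caps are small]\label{lem:cap}
Let $Y$ be a $d$-dimensional subspace of a normed space $X$ of any dimension. Let $u$ be the direction of a uniform point in the unit ball $B_Y$. Then $\E\,\phi(u,a)^2\le8/d^2$ for every $a\in X$.
\end{lemma}

\begin{proof}
Fix $h\in(0,1]$ and let $G=\{tu:\ 0\le t\le1,\ u\in Y,\ \norm u=1,\ \phi(u,a)\ge h\}$. The identity
\[
tu-\tfrac12a=(t-\tfrac12)u+\tfrac12(u-a)
\]
shows that $G$ lies within distance $1-h/2$ of $a/2$. Thus $(G-G)/2\subset(1-h/2)B_Y$. By the Brunn--Minkowski inequality,
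\[
\Prob(\phi(u,a)\ge h)=\frac{\operatorname{vol}G}{\operatorname{vol}B_Y}\le(1-h/2)^d\le e^{-dh/2}.
\]
Finally, $\int_0^\infty2he^{-dh/2}\,dh=8/d^2$.
\end{proof}

\begin{proposition}\label{prop:geometry}
\leavevmode
\begin{enumerate}
\item In every $d$-dimensional norm, $d^2/8\le\Lambda\le2^{d-1}(d+1)(d+2)$.
\item For $1\le p<\infty$, $\Lambda(\ell_p^d)\le8p^2d^2$.
\item $2^d\le\Lambda(\ell_\infty^d)\le4\cdot2^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The lower bound follows from Lemma~\ref{lem:cap} and \eqref{eq:dual}. For the upper bound, take $a$ uniform in the ball of radius $2$. Then
\[
\E\,\phi(u,a)^2=2^{-d}\int_0^1(1-t)^2\,d\,t^{d-1}\,dt=\frac{2^{1-d}}{(d+1)(d+2)} .
\]

(ii) Let $a=\pm w^{1/p}e_i$, where the sign and the index are uniform and $w$ has density $1/(2dw^2)$ on $[1/(2d),\infty)$. If the sign is that of $u_i$ and $w\le|u_i|^p$, then $\norm{u-a}^p\le1-w$, so $\phi(u,a)\ge w/p$. Therefore
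\[
\E\,\phi(u,a)^2\ge\frac1{4p^2d^2}\sum_{i=1}^d\Bigl(|u_i|^p-\frac1{2d}\Bigr)_+\ge\frac1{8p^2d^2}.
\]

(iii) An open unit ball contains at most one vertex of the cube. So the uniform measure on the vertices gives $\Lambda\ge2^d$. Conversely, every unit vector is within $1/2$ of a point of $\{\pm\frac12\}^d$; take $\nu$ uniform on this set.
\end{proof}

\begin{corollary}[Infinite dimension]\label{cor:infinite}
If $\dim X=\infty$ and $\sigma>0$, every sound certifier stops with probability at most $2\alpha$ on $T_0$ with the exact oracle.
\end{corollary}

\begin{proof}
Use the measure of Lemma~\ref{lem:cap} as $\pi$, with $d$ large and $\eta$ small. Then the bound $b$ in \eqref{eq:b} can be made arbitrarily small. The first inequality in \eqref{eq:jensen} does not need $\E_0N<\infty$, and letting $b\downarrow0$ in it gives $\Prob_0(A)\le\alpha$. By soundness, the probability of stopping outside $A$ is also at most $\alpha$.
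\end{proof}

\section{Arbitrary norms: certification by restarts}\label{sec:general}

\begin{theorem}[Upper bounds in every norm]\label{thm:general}
For each of the following bounds there is one sound certifier that satisfies it on $\cC_\delta$ for all $\delta$ simultaneously.
\begin{enumerate}
\item $\E N=\tilde O\bigl(\Lambda\,\delta^{-1}(1+\tau^2V)\,L\bigr)$.
\item With $H=d^2\ell^2\delta^{-1}\ln(e/\delta)$,
\[
\E N\le C\Lambda\Bigl(\frac\ell\delta+\ell^3V\Bigr)(L+H)+\frac{C\ln(D/\eps)}\delta .
\]
\end{enumerate}
In particular, if $\sigma>0$, $L\ge H$ and $\eps$ is small enough, then
\[
\tfrac18\,\Lambda VL\le N^*(\delta)\le C\ell^3\,\Lambda VL .
\]
\end{theorem}

\subsection{The restart inequality}

Say that a pair $(a,h)$, with $\norm a\le2$ and $0<h\le1$, \emph{covers} a unit vector $u$ if $\norm{u-a}\le1-h$.

\begin{lemma}[Restart]\label{lem:restart}
Let $x_0=c+\eps a$, let $x_1,\dots,x_n$ be arbitrary points, and put $e=\sum_{t<n}\norm{Tx_t-x_{t+1}}$.
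\begin{enumerate}
\item Suppose that $T$ is nonexpansive, $z\in\Fix(T)$, $\norm{z-c}\ge\eps$, and $(a,h)$ covers $u=(z-c)/\norm{z-c}$. Then $\norm{x_n-c}+e\ge\eps h$.
\item Suppose that $T\in\cC_\delta$, $\norm{c-x^*}\le\eps h/8$, and $n\ge\delta^{-1}\ln(24/h)$. Then $\norm{x_n-c}\le\eps h/4+e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $z-x_0=(\norm{z-c}-\eps)u+\eps(u-a)$, we have $\norm{z-x_0}\le\norm{z-c}-\eps h$. Nonexpansiveness gives $\norm{z-x_n}\le\norm{z-x_0}+e$. Combine these with $\norm{z-c}\le\norm{z-x_n}+\norm{x_n-c}$.

(ii) We have $\norm{x_0-x^*}\le3\eps$. Hence $\norm{x_n-x^*}\le3\eps\exp(-\delta n)+e\le\eps h/8+e$.
\end{proof}

A \emph{$q$-fold cover} is a list $(a_i,h_i)_{i\le M}$ in which every unit vector is covered at least $q$ times. Its \emph{weight} is $W=\sum_ih_i^{-2}$, and we put $h_*=\min_ih_i$.

\begin{lemma}[Covers from $\Lambda$]\label{lem:cover}
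Let $h_0=(2\Lambda)^{-1/2}$.
\begin{enumerate}
\item There is a random pair $(a,h)$, with $h\ge h_0$ and $\E h^{-2}\le2\ell$, that covers each unit vector with probability at least $1/(2\Lambda)$.
\item There is a $q$-fold cover with $q\le Cd\ell$, $M\le C\Lambda q$, $W\le C\Lambda q\ell$ and $h_*\ge h_0/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Draw $a$ from an optimal $\nu$ in \eqref{eq:Lambda}, which we may take to be supported in $\{\norm a\le2\}$. Let $h=\max\{\sqrt U,h_0\}$, with $U$ independent and uniform on $[0,1]$. Then
\[
\Prob(\phi(u,a)\ge h)=\E\bigl[\phi^2\mathbf 1_{\phi\ge h_0}\bigr]\ge\Lambda^{-1}-h_0^2=\frac1{2\Lambda},
\qquad \E h^{-2}=1+\ln(2\Lambda)\le2\ell .
\]

(ii) Put $q=\lceil4d\ln(5/h_0)\rceil+4$ and draw $M=\lceil4\Lambda q\rceil$ independent pairs. Fix an $(h_0/2)$-net of the sphere with at most $(5/h_0)^d$ points. By Chernoff's bound, a given net point is covered fewer than $q$ times with probability at most $\exp(-q/4)$. So some net point fails with probability at most $\exp(-1)$. Also $\sum h_i^{-2}>4M\ell$ has probability at most $1/2$. Some outcome avoids both events. Halving every $h_i$ extends the covering from the net to the whole sphere.
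\end{proof}

\subsection{Random restarts}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Given a guess $\delta'$, put $\bar n=\ln(24/h_0)/\delta'$ and $n=\lceil\bar n\rceil$. The test at $c$ draws $M=\lceil4\Lambda\rceil$ pairs as in Lemma~\ref{lem:cover}(i). For pair $i$, it starts from $x_0=c+\eps a_i$ and takes $x_{t+1}$ to be an estimate of $Tx_t$. Each estimate is computed by Lemma~\ref{lem:mean}(i), applied to batch means, with accuracy $\eps h_i/(8n)$ and failure probability $1/(10Mn)$. The test passes if $\norm{x_n-c}\le\eps h_i/2$ for every $i$.

With probability at least $9/10$, all estimates are accurate, and then $e\le\eps h_i/8$ along path $i$. If some fixed point is farther than $\eps$ from $c$, its direction is covered with probability at least $1-\exp(-2)$. By Lemma~\ref{lem:restart}(i), the test then passes with probability at most $\exp(-2)+1/10<1/4$. If $T\in\cC_{\delta'}$ and $\norm{c-x^*}\le\eps h_0/8$, it passes with probability at least $9/10$, by Lemma~\ref{lem:restart}(ii).

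One estimate costs $C(1+\tau^2\sigma^2n^2/(\eps h_i)^2)\ln(Mn)$ queries. Since $\E h_i^{-2}\le2\ell$, Lemma~\ref{lem:stage}(ii) gives a stage of expected cost
\[
C\Lambda\Bigl(\bar n+\frac{\tau^2\ell\,\bar n^3\sigma^2}{\eps^2}\Bigr)\ln(\Lambda\bar n)\ln\frac1{\alpha'}+\frac{C\ln(D/\eps)}{\delta'},
\]
including the cost of locating $c$. Apply Lemma~\ref{lem:stage}(i).
\end{proof}

\subsection{Verified restarts}

The factor $\tau^2/\delta$ in part (i) is the cost of computing accurate orbits. To keep it out of the coefficient of $L$, we compute each orbit once and then check its total error with fresh samples.

\begin{proposition}\label{prop:cover}
Given a $q$-fold cover, there is one sound certifier that satisfies, on every $\cC_\delta$ and with $\bar n=\delta^{-1}\ln(24/h_*)$,
\[
\E N\le C\Bigl(\bar nM+\frac{\bar n^2W\sigma^2}{\eps^2}\Bigr)\Bigl(\frac Lq+\bar n\bigl(d+\ln(M\bar n)\bigr)\Bigr)+\frac{C\ln(D/\eps)}\delta .
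\]
\end{proposition}

\begin{proof}
We construct a $(\delta',\alpha')$-stage. Put $n=\lceil\ln(24/h_*)/\delta'\rceil$ and $\beta=\min\{(\alpha')^{1/q},1/(100M)\}$. Locate $c$ to radius $\eps h_*/8$. For each $i$, do the following with fresh samples.
\begin{enumerate}[label=(\alph*)]
\item Put $x_0=c+\eps a_i$. For $t<n$, let $x_{t+1}$ estimate $Tx_t$ by Lemma~\ref{lem:mean}(ii), with accuracy $\eps h_i/(8n)$ and failure probability $1/(100Mn)$.
\item Consider the vector $(Tx_t-x_{t+1})_{t<n}$ in the space $Y=X^n$ with norm $\sum_t\norm{y_t}$. Its norm is the number $e$ of Lemma~\ref{lem:restart}. Estimate this vector by Lemma~\ref{lem:mean}(ii), with accuracy $\eps h_i/8$ and failure probability $\beta$. Let $\hat e$ be the norm of the estimate.
\item Index $i$ passes if $\norm{x_n-c}\le\eps h_i/2$ and $\hat e\le\eps h_i/4$.
\end{enumerate}
The stage accepts if every index passes.

\emph{Soundness.} Condition on $c$, and let $z$ be a fixed point with $\norm{z-c}>\eps$. At least $q$ indices cover its direction. If such an index passes while step (b) is accurate, then $\norm{x_n-c}+e\le7\eps h_i/8$, contradicting Lemma~\ref{lem:restart}(i). The indices are conditionally independent, so the stage accepts with probability at most $\beta^q\le\alpha'$.

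\emph{Acceptance.} Let $T\in\cC_{\delta'}$. With probability at least $97/100$, the locating step and all estimates succeed. Then $e\le\eps h_i/8$, so $\hat e\le\eps h_i/4$. Lemma~\ref{lem:restart}(ii) gives $\norm{x_n-c}\le3\eps h_i/8$. Thus every index passes.

\emph{Cost.} For index $i$, step (a) costs at most
\[
Cn\bigl(d+\ln(Mn)\bigr)\Bigl(1+\frac{n^2\sigma^2}{\eps^2h_i^2}\Bigr).
\]
In step (b), one observation consists of a batch of size $m$ at each $x_t$. A unit functional on $Y$ is a list $(f_t)$ with $\max_t\norm{f_t}_*=1$. The batches are independent given the path, so the variance of this functional is at most $n\sigma^2/m$. Since $\dim Y=nd$, step (b) costs at most
\[
Cn\Bigl(nd+\ln\frac1\beta\Bigr)\Bigl(1+\frac{n\sigma^2}{\eps^2h_i^2}\Bigr).
\]
Sum over $i$ and add the cost of locating, using $\tau^2\le d$ and $h_*^{-2}\le W$. This gives the stated bound with $(\delta',\alpha')$ in place of $(\delta,\alpha)$. Now apply Lemma~\ref{lem:stage}(i). The extra term $\ln(2j^{*2})$ is at most $C\bar n$ and is absorbed.
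\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Apply Proposition~\ref{prop:cover} to the cover of Lemma~\ref{lem:cover}(ii). Then $\bar n\le C\ell/\delta$, and the first factor is at most $Cq\Lambda(\ell/\delta+\ell^3V)$. Proposition~\ref{prop:geometry}(i) gives $\ell\le Cd$ and $\ln M\le Cd$. Hence $q\bar n(d+\ln(M\bar n))\le CH$. The last assertion of the theorem follows from this bound and Theorem~\ref{thm:lower}.
\end{proof}

\subsection{The maximum norm and exact oracles}

\begin{corollary}[Maximum norm]\label{cor:cube}
In $\ell_\infty^d$ we have $N^*(\delta)\ge2^dVL/8$, and one sound certifier satisfies
\[
\E N\le C\,2^d\Bigl(\frac1\delta+V\Bigr)\Bigl(L+\frac{d+\ln(1/\delta)}\delta\Bigr)+\frac{C\ln(D/\eps)}\delta
\]
on every $\cC_\delta$. If soundness is required only for order-preserving nonexpansive maps, the upper bound holds without the factor $2^d$.
\end{corollary}

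\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:geometry}(iii). For the upper bound, use the $1$-fold cover with $a_i\in\{\pm\frac12\}^d$ and $h_i=\frac12$.

For order-preserving maps, run the procedure of Proposition~\ref{prop:cover} with only the two pairs $(\pm\mathbf 1,1)$ and with $q=1$. Only soundness needs checking. Put $s(y)=\norm{y_+}_\infty$. If $\norm{z-c}_\infty>\eps$, we may assume by symmetry that $s(z-c)>\eps$. Then $s(z-c-\eps\mathbf 1)=s(z-c)-\eps$. For any $x$ and $\lambda=s(z-x)$, we have
\[
z=Tz\le T(x+\lambda\mathbf 1)\le Tx+\lambda\mathbf 1,
\]
so $s(z-Tx)\le s(z-x)$. Since $s$ is subadditive and bounded by the norm, the proof of Lemma~\ref{lem:restart}(i) applies with $s$ measuring the distance to $z$.
\end{proof}

By Lemma~\ref{lem:locate}, merely finding an $\eps$-accurate point costs polynomially many queries in $d$. The exponential separation persists without noise. Let $I(X)$ be the least number of open unit balls that cover the unit sphere. This is the classical illumination number of the unit ball \cite{BK}. The next statement is a query-complexity counterpart of the criterion in \cite{LLN}.

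\begin{proposition}[Exact oracle]\label{prop:exact}
Let $\sigma=0$. Every deterministic sound certifier needs at least $I(X)$ queries on $T_0$. One such certifier uses at most $C\,I(X)\,\delta^{-1}\ln(D/(\eps h))$ queries on every $\cC_\delta$, where $h\in(0,1]$ depends only on $X$. In $\ell_\infty^d$, every randomized sound certifier has $\E N\ge(1-2\alpha)2^d$ on $T_0$.
\end{proposition}

\begin{proof}
Take $\eta=0$ and $\rho=3\eps$ in \eqref{eq:alt}. Then $T_u$ is nonexpansive and fixes both $0$ and $\rho u$. It agrees with $T_0$ at $x$ unless $\norm{u-x/\rho}<1$. After fewer than $I(X)$ queries, some $T_u$ is consistent with all the answers, and no output is within $\eps$ of both of its fixed points.

In the cube, each query distinguishes $T_0$ from $T_u$ for at most one vertex $u$. Averaging over the vertices gives $\alpha\ge\Prob_0(A)-2^{-d}\E_0N$, with $A$ as in Theorem~\ref{thm:lower}.

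For the upper bound, compactness gives a $1$-fold cover of size $I(X)$ with a common depth $h>0$. For $n=1,2,4,\dots$, put $c=T^n0$, and stop if $\norm{T^n(c+\eps a_i)-c}<\eps h$ for all $i$. Lemma~\ref{lem:restart}, with $e=0$, gives soundness and the running time.
\end{proof}

\section{Smooth norms: the exact oracle complexity}\label{sec:smooth}

\begin{theorem}[Exact rate]\label{thm:smooth}
If $X$ is $K$-smooth, then
\[
\frac{d^2VL}{64}\ \le\ N^*(\delta)\ \le\ C\Bigl(K^4d^2V+\frac{\ln(2Kd)}\delta\Bigr)L+\frac{C\ln(D/\eps)}\delta .
\]
One sound certifier attains the upper bound for all $\delta$ simultaneously, with $L$ replaced by $L+\ln\ln(e/\delta)$. The upper bounds need only \eqref{eq:weak}. In Euclidean space, both bounds therefore also hold for additive noise $\mathcal N(0,\sigma^2I)$.
\end{theorem}

A random displacement of length about $\eps/\sqrt d$ gains only about $\eps/d$ toward a distant fixed point. The orbit keeps this gain while its distance to $c$ shrinks. Magnifying the displacement then increases the gain, so each round tolerates more noise than the one before. We first bound the part of the gain that noise can destroy.

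\begin{lemma}[Drift from a distant fixed point]\label{lem:drift}
Let $X$ be $K$-smooth, $T$ nonexpansive, and $z\in\Fix(T)$. Let $y$ be the output of an $(n,m)$-run from a point $a$ with $\norm{a-z}\ge\eps/2$. If $n\sigma^2/m\le v$, then
\[
\E\bigl(\norm{y-z}-\norm{a-z}\bigr)_+\le\sqrt v+\frac{3Kdv}\eps .
\]
\end{lemma}

\begin{proof}
Put $b=\norm{a-z}$. By \eqref{eq:smooth} and nonexpansiveness,
\[
\norm{x_{t+1}-z}^2\le\norm{x_t-z}^2+2\inner{J(Tx_t-z),\bar\xi_t}+K\norm{\bar\xi_t}^2 .
\]
The last terms have total expectation at most $Kdv$. Hence $\E\norm{x_t-z}^2\le b^2+Kdv$ for all $t\le n$. The middle terms are martingale differences, and by \eqref{eq:weak} their sum has second moment at most $4v(b^2+Kdv)$. Therefore
\[
\E\bigl(\norm{y-z}^2-b^2\bigr)_+\le2\sqrt v\,\bigl(b+\sqrt{Kdv}\bigr)+Kdv\le2b\sqrt v+3Kdv .
\]
Finally, use $(t-b)_+\le(t^2-b^2)_+/(2b)$ and $2b\ge\eps$.
\end{proof}

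\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The lower bound follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:geometry}(i). For the upper bound we build a test to use in Lemma~\ref{lem:stage}(ii).

\emph{Step 1: a random direction.} Apply John's theorem to the ellipsoid of least volume containing the unit ball \cite{Ball}. It gives a Euclidean norm $|\cdot|\le\norm\cdot$, vectors $u_i$ with $\norm{u_i}=1$, and weights $c_i>0$ with $\sum c_iu_i\otimes u_i=I$ and $\sum c_i=d$. Let $g=\sum\sqrt{c_i}\,g_iu_i$, where the $g_i$ are independent standard normal variables. Repeated use of \eqref{eq:smooth} gives $\E\norm g^2\le Kd$. For every unit $f\in X^*$, the variable $\inner{f,g}$ is centered normal with variance $|f|^2\ge1$.

\emph{Step 2: the test.} Given a guess $\delta'$, put $n=\lceil3/\delta'\rceil$ and
\[
h=\frac{\eps}{2^{10}K^2d},\qquad h_k=4^kh,\qquad R_k=\sqrt{\frac{\eps h_k}{2K}},\qquad v_k=2^{k-14}h^2 .
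\]
Let $m_k=\max\{1,\lceil n\sigma^2/v_k\rceil\}$, and let $k^*$ be the first $k$ with $h_k>R_k$. Then $k^*\le C\ln(2Kd)$, and $R_k\le\eps/2$ for $k<k^*$.

Draw $g$. For each of the two starting values $a_0=\pm8hg$, do the following for $k=0,\dots,k^*$.
\begin{itemize}[leftmargin=1.5em]
\item If $\norm{a_k}>R_k$, the test fails.
\item Otherwise, if $k<k^*$, let $y_k$ be the output of an $(n,m_k)$-run from $c+a_k$, and put $a_{k+1}=8(y_k-c)$.
\end{itemize}
The test passes if neither starting value leads to failure. Its cost is at most
\begin{equation}\label{eq:testcost}
2n\sum_{k<k^*}m_k\le C\Bigl(\frac{\ln(2Kd)}{\delta'}+\frac{K^4d^2\sigma^2}{\delta'^2\eps^2}\Bigr).
\end{equation}

\emph{Step 3: a distant fixed point makes the test fail.} Translate so that $c=0$. Let $z\in\Fix(T)$ with $\norm z>\eps$, and put $f=Jz/\norm z$. For every $x$,
\begin{equation}\label{eq:linear}
\inner{f,x}-\frac{K\norm x^2}{2\eps}\le\norm z-\norm{z-x}\le\inner{f,x}.
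\end{equation}
The right inequality holds because $\norm f_*=1$. The left one follows from \eqref{eq:smooth} and $\sqrt{b^2+t}\le b+t/(2b)$.

Except with probability $1/10$, one of the two starting values has $\inner{f,a_0}\ge h$. Follow that one. For each run that is performed, put $Z_k=(\norm{y_k-z}-\norm{a_k-z})_+$. Since $\norm{a_k}\le\eps/2$, Lemma~\ref{lem:drift} applies conditionally on the past and gives
\[
\Prob(Z_k>h_k/4)\le\frac4{h_k}\Bigl(\sqrt{v_k}+\frac{3Kdv_k}\eps\Bigr)\le4\bigl(2^{-7-k}+3\cdot2^{-24-k}\bigr)\le2^{-4-k}.
\]
These probabilities sum to at most $1/8$.

Suppose that $\inner{f,a_k}\ge h_k$, $\norm{a_k}\le R_k$ and $Z_k\le h_k/4$. Both sides of \eqref{eq:linear} together give
\[
\inner{f,a_{k+1}}\ge8\Bigl(\inner{f,a_k}-\frac{KR_k^2}{2\eps}-Z_k\Bigr)\ge8\Bigl(h_k-\frac{h_k}4-\frac{h_k}4\Bigr)=h_{k+1}.
\]
So outside the exceptional events, either the test fails before $k^*$, or $\norm{a_{k^*}}\ge h_{k^*}>R_{k^*}$ and it fails at $k^*$. It passes with probability at most $1/10+1/8<1/4$.

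\emph{Step 4: a correct guess makes the test pass.} Still with $c=0$, let $T$ be a $(1-\delta')$-contraction with $\norm{x^*}\le R_0/32$. Markov's inequality gives
\[
\Prob(\norm{a_0}>R_0)\le\frac{64h^2Kd}{R_0^2}=\frac18 .
\]
If $\norm{a_k}\le R_k$, then $\norm{T^na_k}\le\norm{x^*}+(R_k+\norm{x^*})/20\le R_k/8$. By \eqref{eq:dev},
\[
\Prob\bigl(\norm{y_k-T^na_k}>R_k/8\bigr)\le\frac{64Kdv_k}{R_k^2}=2^{-17-k}.
\]
Outside this event, $\norm{a_{k+1}}\le2R_k=R_{k+1}$. Summing over $k$ and both signs, the test passes with probability at least $3/4$.

\emph{Step 5: total cost.} Since $R_0^2=2^{-11}\eps^2/(K^3d)$, locating $c$ to radius $R_0/32$ costs at most a constant times the right side of \eqref{eq:testcost}, plus $C\ln(D/\eps)/\delta'$. Lemma~\ref{lem:stage}(ii) therefore gives a $(\delta',\alpha')$-stage whose cost is the upper bound of the theorem with $(\delta',\alpha')$ in place of $(\delta,\alpha)$.

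Lemma~\ref{lem:stage}(i) gives the simultaneous bound, because $\ln(1/\alpha_{j^*})\le C(L+\ln\ln(e/\delta))$. For the bound on $N^*(\delta)$, run $(\delta,\alpha_j)$-stages for $j=1,2,\dots$ instead. This certifier is still sound for every nonexpansive map. On $\cC_\delta$ it reaches stage $j$ with probability at most $32^{1-j}$, so its expected cost is at most a constant times that of the first stage.
\end{proof}

\section{Discussion and open problems}\label{sec:open}

\textbf{(i) What a modulus ceiling provides.} In finite dimension a ceiling is not needed for certification, but it lowers the cost. In Hilbert space it saves a factor of order $d^2$ in the statistical term. In the maximum norm it turns an exponential cost into a polynomial one. In infinite dimension, some prior information is indispensable.

\textbf{(ii) The cost depends on the exact shape of the ball.} For $d\ge2$ and $p=\log_2d$, the norms of $\ell_p^d$ and $\ell_\infty^d$ differ by a factor of at most $2$. Yet $\Lambda=O(d^2\log^2d)$ for the first, and $\Lambda\ge2^d$ for the second. Replacing a norm by an equivalent smooth one therefore does not predict the cost of certification.

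\textbf{(iii) Remaining gaps.} For a general norm, our bounds differ by $O(\ell^3)$ at high confidence. At fixed confidence, the statistical terms differ by $\tilde O(\tau^2/\delta)$. We have not determined the sharp form of the noise-free terms. Nor do we know whether the term $\ln\ln(e/\delta)$ in Theorem~\ref{thm:smooth} must carry the factor $d^2$.

\end{document}
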